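\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Bc}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\MI}{\mathsf I}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Lower bounds on the number of linear programs\\ in branch-and-filter restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The restoration oracle of Dimou's branch-and-filter method may stop at a fractional point whose integrality violation is at most the current filter level $\alpha$. We study how much this early exit can save on feasibility problems with $p$ binary variables whose constraints, possibly exponentially many, are accessed only through linear programming (LP) solves. Polynomial factors aside, we show that every realization of the oracle needs $2^{(1-\mathcal O(\alpha))p}$ LP solves on some feasible instance. This matches the random-walk bound of Brakensiek and Guruswami up to the constant in front of $\alpha$, and removes a factor $\log(1/\alpha)$ lost by the classical cropped cube. For $\alpha=1/2-\eta$ with $\eta\le1/4$, we prove a lower bound of $\exp(\Omega(\eta^{3/2}p))$, where the cropped cube gives $\exp(\Theta(\eta^2p))$. Both bounds also hold for the number of inequalities in a certificate of integer infeasibility. For certificates of systems that are invariant under permuting blocks of a fixed size, we prove that the rate $\eta^{3/2}$ is optimal up to a factor $\mathcal O(\log(1/\eta))$. For general systems, a gap between $\eta^{3/2}$ and $\eta$ remains.
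\end{abstract}

\section{Introduction}\label{sec:intro}

We study the binary feasibility problem
\begin{equation}\label{eq:ip}
 \text{find } z\in P\cap\mathbb Z^p,\qquad P:=\{z\in[0,1]^p:Az\le b\},
\end{equation}
with $p\ge2$ and rational data, viewed as a mixed-integer linear program with zero objective. The branch-and-filter (BF) method of Dimou \cite{Dimou} measures the progress of a point $z\in P$ by its integrality violation $h(z):=\max_i\dist(z_i,\mathbb Z)$. When no open node supplies enough progress, the method calls a restoration oracle. The oracle must either solve a node or return a fractional point that the filter accepts. For \eqref{eq:ip}, this means a point with $h(z)\le\alpha$, where $\alpha$ is the current level of the filter.

The analysis in \cite{Dimou} bounds the number of outer iterations. It realizes restoration by a cell-deletion algorithm, which is proved to be finite and may have to delete up to $2^p$ cells. The case for the method rests on the expectation that an acceptable fractional point is much cheaper than the solution of a node, and a more efficient oracle is named there as a central research direction. Some saving is indeed possible. Extending Sch\"oning's random walk \cite{Schoening}, Brakensiek and Guruswami \cite{BG} find a point with $h(z)\le\alpha$ in a feasible instance of \eqref{eq:ip} in time $(2-2\alpha)^p$ times a polynomial, for each fixed $\alpha$.

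Our purpose is to bound the saving that any oracle can achieve. We count LP solves and treat all other computation as free, so no complexity assumption is needed. Let $\Tc(p,\alpha)$ be the worst-case number of LP solves needed for restoration at level $\alpha$. Let $\Hc(p,\alpha)$ be the worst-case number of rows needed to certify integer infeasibility of a system that has no solution with $h(z)\le\alpha$. Both are defined precisely in Section \ref{sec:model}. Our first main result is the lower bound in
\begin{equation}\label{eq:main1}
 2^pe^{-1000\alpha p}\ \le\ \Hc(p,\alpha)\ \le\ 5p^3\,2^pe^{-\alpha p}\qquad(0<\alpha<1/2).
\end{equation}
The same bounds hold for $\Tc(p,\alpha)$ up to polynomial factors. Hence the early exit saves a $\Theta(\alpha)$ fraction of the exponent and no more.

The lower bound in \eqref{eq:main1} says nothing about a loose filter, with $\alpha=1/2-\eta$ close to $1/2$. Our second main result is
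\begin{equation}\label{eq:main2}
 \Hc(p,\tfrac12-\eta)\ \ge\ \tfrac12\exp\big(\eta^{3/2}p/32\big)\qquad(0<\eta\le1/4),
\end{equation}
again with a corresponding bound for $\Tc$. The systems behind \eqref{eq:main2} are invariant under permuting blocks of variables. We prove that, for such systems with a fixed block size, the rate $\eta^{3/2}$ is optimal up to a logarithmic factor.

For exact integrality, the certificate size $2^p$ goes back to Doignon \cite{Doignon}. It is attained by the cropped cube of Chv\'atal, Cook and Hartmann \cite{CCH}. Dadush and Tiwari \cite{DT} obtained a lower bound of $2^p/p$ for general branching proofs by counting the rows used at the leaves, and Lemma \ref{lem:transfer} adapts that argument. The best lower bound we know to follow from this literature for $\alpha>0$ comes from cropping the cube more deeply (Example \ref{ex:crop}). It has order $\alpha\log(1/\alpha)$ in place of $\alpha$ in \eqref{eq:main1}, and order $\eta^2$ in place of $\eta^{3/2}$ in \eqref{eq:main2}. The closest combinatorial work is that of Alon and Holzman \cite{AH} on near-sunflowers, which are sets of $r$ binary vectors whose average has violation at most $1/r$. To build a polytope we must control convex combinations with arbitrary weights and any number of terms. Other borrowed ideas are credited where they are used.

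Section \ref{sec:model} sets up the model. Sections \ref{sec:tight} and \ref{sec:loose} treat tight and loose filters, respectively. Section \ref{sec:upper} derives the upper bound of \cite{BG} in our model, and Section \ref{sec:discussion} lists limitations and open questions.

\section{Model overview}\label{sec:model}

\subsection{Notation}

We write $[p]:=\{1,\dots,p\}$ and $[w]_+:=\max\{0,w\}$. Elements of $\{0,1\}^p$ are called \textit{vertices}. For vertices $x,s$ and $I\subseteq[p]$, let $d_I(x,s):=|\{i\in I:x_i\ne s_i\}|$, and let $d:=d_{[p]}$. Throughout, $\alpha\in(0,1/2)$. A point $z\in[0,1]^p$ is \textit{$\alpha$-integral} if $h(z)\le\alpha$, that is, if it lies in a box
\[
 B_\alpha(s):=\{z\in[0,1]^p:\|z-s\|_\infty\le\alpha\},\qquad s\in\{0,1\}^p.
\]
A distribution $\nu$ on vertices is \textit{$\alpha$-centered at $s$} if its mean lies in $B_\alpha(s)$. Equivalently, $\nu(x_i\ne s_i)\le\alpha$ for every $i$.

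A \textit{system} $\Sigma$ is a finite set of rational linear inequalities, called \textit{rows}, and $P(\Sigma)$ is its solution set in $[0,1]^p$. We call $\Sigma$ \textit{$\alpha$-free} if $P(\Sigma)$ has no $\alpha$-integral point. In that case $\kappa(\Sigma)\le2^p$ denotes the least size of a subsystem that no vertex satisfies, and we set
\[
 \Hc(p,\alpha):=\max\{\kappa(\Sigma):\Sigma\text{ is an $\alpha$-free system in $p$ variables}\}.
\]

\subsection{The restoration task}

In \cite{Dimou}, a fractional point with filter coordinates $(h,g)$ is accepted if it passes a funnel test on the objective and satisfies $h\le\beta h_i$ or $g\le g_i-\gamma h$ for every filter entry $(h_i,g_i)$. Here $\beta,\gamma\in(0,1)$ are parameters. With zero objective, the funnel test always holds, and $g$ is constant until an integer point is found, which ends the run. So a fractional point is accepted exactly when $h\le\beta\min_ih_i$. In particular, the $k$-th admitted iterate satisfies
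\begin{equation}\label{eq:iterate}
 h(x_k)\le\beta^k/2 .
\end{equation}
With $\alpha:=\beta\min_ih_i$ and $\Sigma$ the rows of the node, the outcomes (OR1)--(OR3) of \cite{Dimou} amount to the following \textit{restoration task}: return an $\alpha$-integral point of $P(\Sigma)$, or conclude correctly that $P(\Sigma)\cap\mathbb Z^p=\varnothing$.

\subsection{LP solves and certificates}

We consider procedures, possibly randomized, that obey two conditions.
\begin{description}
\item[(L1)] The procedure knows $p$ and $\alpha$, and learns about $\Sigma$ only through LP solves. In each solve, it chooses a linear objective and extra linear constraints, in $z$ and possibly in further bounded continuous variables. The objective is minimized subject to these constraints and $z\in P(\Sigma)$.
\item[(L2)] The solver returns an optimal solution or reports infeasibility. It also returns a set $\Gamma\subseteq\Sigma$ of at most $p+1$ rows such that replacing $\Sigma$ by $\Gamma$ leaves the optimal value, possibly $+\infty$, unchanged. The procedure must work with every such solver.
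\end{description}
A set $\Gamma$ exists by Helly's theorem, applied to the rows and to the convex set of those $z\in[0,1]^p$ for which the extra constraints allow a better value. It plays the role of an optimal basis or a Farkas certificate. The model covers LP-based branching on arbitrary disjunctions, cuts derived from the returned rows, and the LP implementation of cell deletion in \cite[Section 5.2]{Dimou}. It does not cover routines that scan all rows.

Let $\Tc(p,\alpha)$ be the least $T$ for which some procedure with at most $T$ LP solves completes the restoration task with probability at least $1/2$ on every system that has a binary solution. Both of our lower bounds are obtained through the next lemma.

\begin{lemma}\label{lem:transfer}
Let $\Sigma$ be $\alpha$-free. Suppose that a random vertex $x$ violates each row of $\Sigma$ with probability at most $1/N$. Then
\begin{equation}\label{eq:transfer}
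 \Hc(p,\alpha)\ge N\qquad\text{and}\qquad\Tc(p,\alpha)\ge\frac{N-2}{2(p+1)},
\end{equation}
and more precisely $\kappa(\Sigma)\ge N$.
\end{lemma}

\begin{proof}
By the union bound, any set of fewer than $N$ rows is satisfied by some vertex. Thus $\kappa(\Sigma)\ge N$.

Let $\Sigma_x$ consist of the rows that $x$ satisfies, so that $x$ is a binary solution of $\Sigma_x$. Fix a solver for $\Sigma$. On $\Sigma_x$, let the solver give the same answer as on $\Sigma$ whenever the set $\Gamma$ in that answer lies in $\Sigma_x$, and any valid answer otherwise. The copied answer is valid because $\Gamma\subseteq\Sigma_x\subseteq\Sigma$.

Take a procedure with at most $T$ solves, fix its random choices, and run it on $\Sigma$. Mark the at most $(p+1)T$ rows that it sees. If it outputs an $\alpha$-integral point, also mark one row that this point violates. Whenever $x$ satisfies all marked rows, the run on $\Sigma_x$ is identical to the run on $\Sigma$, and it fails. Averaging over $x$ and the random choices, the success probability is at most $((p+1)T+1)/N$. This must be at least $1/2$.
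\end{proof}

\begin{example}\label{ex:crop}
For each vertex $s$, take the row $\sum_i|z_i-s_i|\ge\lfloor\alpha p\rfloor+1$, which is linear on the cube. This cropped cube is $\alpha$-free, and a uniform vertex gives $N=2^p/\sum_{i\le\alpha p}\binom pi$. As $p\to\infty$, the rate $p^{-1}\ln N$ tends to $\ln2+\alpha\ln\alpha+(1-\alpha)\ln(1-\alpha)$. This is $\ln2-\Theta(\alpha\ln(1/\alpha))$ for small $\alpha$, and $\Theta(\eta^2)$ for $\alpha=1/2-\eta$.
\end{example}

Our upper bounds use the following observation.

\begin{lemma}\label{lem:condition}
Let $0<\alpha'<\alpha$, let $\nu$ be $\alpha'$-centered at $s$, and suppose $P(\Gamma)\cap B_\alpha(s)=\varnothing$. Then $\nu(x\notin P(\Gamma))\ge1-\alpha'/\alpha$.
\end{lemma}

\begin{proof}
Otherwise, $\nu$ conditioned on $x\in P(\Gamma)$ is $\alpha$-centered at $s$. Its mean then lies in $P(\Gamma)\cap B_\alpha(s)$.
\end{proof}

\section{Complexity under a tight filter}\label{sec:tight}

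We look for a large set of vertices whose convex combinations are nearly integral only when one vertex carries most of the weight.

\begin{definition}
A set $S\subseteq\{0,1\}^p$ is \textit{$\alpha$-rigid} if, for every vertex $s$, every distribution $\nu$ on $S$ that is $\alpha$-centered at $s$ satisfies $\nu(x=s)>1/2$.
\end{definition}

Note that $s$ ranges over the whole cube, so the definition also forces $s\in S$. Example \ref{ex:crop} uses only the fact that $x\sim\nu$ has expected distance at most $\alpha p$ from $s$. We exploit the bound on each coordinate separately. Suppose that $x$ and $s$ lie on the same Hamming sphere, of radius $R$ about a vertex $c$. Then half of the coordinates in which they differ are among the $R$ coordinates in which $s$ differs from $c$, so their expected distance is at most $2\alpha R$. We therefore confine $\nu$ to smaller and smaller spheres. As the distances shrink, each further confinement discards fewer vertices. The difficulty is to force the unknown vertex $s$ onto the sphere, and we do this with congruences along a dyadic tree.

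We first record a counting bound. For integers $a,b\ge0$, the number of vectors in $\mathbb Z_{\ge0}^a$ with sum at most $b$ is
\begin{equation}\label{eq:count}
 \binom{a+b}a=\sum_{i\ge0}\binom ai\binom bi\le\sum_{i\ge0}\frac{(ab)^i}{(i!)^2}\le e^{2\sqrt{ab}}.
\end{equation}
In particular, a Hamming ball of radius $b$ has at most $e^{2\sqrt{pb}}$ vertices.

The first ingredient is the standard region-growing argument \cite{Awerbuch}. Applying it at successive scales is familiar from metric Ramsey theory \cite{MN}.

\begin{lemma}\label{lem:carve}
Let $S\subseteq\{0,1\}^p$, let $D\ge1$ be an integer, and let $R>0$. There are a set $S'\subseteq S$ with $|S'|\ge|S|\,e^{-2D\sqrt{p/R}}$ and a map $c:S'\to\{0,1\}^p$ such that, for all $x,x'\in S'$,
\[
 d(x,c(x))\le R,\qquad\text{and}\qquad d(x,x')\le D\ \Longrightarrow\ c(x)=c(x').
\]
\end{lemma}

\begin{proof}
Let $k:=\lfloor R/D\rfloor+1$. Pick a remaining point $c$ of $S$, and let $n_i$ be the number of remaining points within distance $iD$ of $c$. Then $n_0=1$ and $n_k\le e^{2\sqrt{pkD}}$. Hence some $i\in\{0,\dots,k-1\}$ satisfies
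\[
 n_{i+1}/n_i\le e^{2\sqrt{pD/k}}\le e^{2D\sqrt{p/R}}.
\]
Put the $n_i$ inner points into $S'$ with center $c$, remove all $n_{i+1}$ points from $S$, and repeat. The inner points lie within distance $iD\le R$ of $c$. They lie at distance more than $D$ from all points that remain.
\end{proof}

For $0\le l\le\lceil\log_2p\rceil$, let $\Dc_l$ be the partition of $[p]$ into consecutive intervals of length $2^l$, the last of which may be shorter. Then $|\Dc_l|=\lceil2^{-l}p\rceil\le2^{1-l}p$. The family $\Dc:=\bigcup_l\Dc_l$ contains $[p]$, and each of its members is a singleton or the disjoint union of two smaller members. For $j\ge0$, put
\[
 \theta_j:=16\alpha\,2^j,\qquad R_j:=16^{-j}p,\qquad\text{so that}\qquad\theta_j\sqrt{pR_j}=16\alpha p\,2^{-j}.
\]
Let $\Bc_j$ be the set of \textit{budgets} $m:\Dc\to\mathbb Z_{\ge0}$ that satisfy
\[
 m(I)\le\theta_j|I|\quad\text{for all }I\in\Dc,\qquad\sum_{I\in\Dc_l}m(I)\le\theta_jR_j\quad\text{for all }l.
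\]
There are few budgets, because they vanish on short intervals.

\begin{lemma}\label{lem:budgets}
For every $j\ge0$, we have $\ln|\Bc_j|\le160\alpha p\,2^{-j}$.
\end{lemma}

\begin{proof}
A budget vanishes on $\Dc_l$ when $2^{-l}>\theta_j$. Applying \eqref{eq:count} to each of the other levels gives
\[
 \ln|\Bc_j|\le\sum_{l:\,2^{-l}\le\theta_j}2\sqrt{2^{1-l}p\,\theta_jR_j}
 \le\frac{2\sqrt2}{1-2^{-1/2}}\,\theta_j\sqrt{pR_j}\le10\,\theta_j\sqrt{pR_j}.\qedhere
\]
\end{proof}

We say that a pair $(S,m)$, with $S\subseteq\{0,1\}^p$, \textit{has stage $j$} if $m\in\Bc_j$, $m$ vanishes on singletons, and the following holds. For every vertex $s$, every distribution $\nu$ on $S$ that is $\alpha$-centered at $s$, and every $I\in\Dc$,
\begin{equation}\label{eq:stage}
 \nu\big(d_I(x,s)\le m(I)\ \text{ and }\ d(x,s)\le m([p])\big)\ge\tfrac12+2^{-j-2}.
\end{equation}
The key step passes from one stage to the next at a geometrically decreasing cost. Restricting the weights of blocks of coordinates is a device from constructions of sunflower-free families \cite{DEGKM}. Here it serves to locate $s$.

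\begin{lemma}\label{lem:step}
Suppose that $(S,m)$ has stage $j$, that $S\ne\varnothing$, and that $m([p])\ge1$. Then some pair $(S^+,m^+)$ has stage $j+1$ and satisfies $|S^+|\ge|S|\exp(-496\alpha p\,2^{-j})$.
\end{lemma}

\begin{proof}
\textit{Construction.} Apply Lemma \ref{lem:carve} with $D:=2m([p])\le2\theta_jR_j$ and $R:=R_{j+1}=R_j/16$, obtaining $S'$ and $c(\cdot)$. Here
\[
 2D\sqrt{p/R}\le16\,\theta_j\sqrt{pR_j}=256\alpha p\,2^{-j}.
\]
For $x\in S'$, define two functions on $\Dc$ by
\[
 r_x(I):=d_I(x,c(x))\bmod(m(I)+1),\qquad
 m_x(I):=\min\big\{m(I),\lfloor\theta_{j+1}d_I(x,c(x))\rfloor\big\}.
\]
We have $r_x\in\Bc_j$ because $0\le r_x\le m$. We have $m_x\in\Bc_{j+1}$ because $d_I(x,c(x))\le|I|$ and $d(x,c(x))\le R_{j+1}$. Let $S^+$ be a largest subset of $S'$ on which the pair $(r_x,m_x)$ is constant, and let $m^+$ be the common value of $m_x$. The size bound follows from Lemma \ref{lem:budgets}, since $256+160+80=496$. Also, $m^+\le m$ vanishes on singletons.

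It remains to verify \eqref{eq:stage}. Let $\nu$ be a distribution on $S^+$ that is $\alpha$-centered at $s$, and set
\[
 G_I:=\{x\in S^+:d_I(x,s)\le m(I),\ d(x,s)\le m([p])\}\subseteq G_{[p]}.
\]
Since $S^+\subseteq S$, we have $\nu(G_I)\ge\frac12+2^{-j-2}$ for every $I\in\Dc$. Any two points of $G_{[p]}$ are within distance $D$ of each other, so they all have the same center $c$.

\textit{The vertex $s$ lies on the sphere.} We claim that
\begin{equation}\label{eq:sphere}
 d_I(x,c)=d_I(s,c)\qquad\text{for all }I\in\Dc\text{ and }x\in G_I.
\end{equation}
We use induction on $|I|$. If $I$ is a singleton, then $m(I)=0$, so $x$ and $s$ agree on $I$. Otherwise, $I$ is the disjoint union of some $I_1,I_2\in\Dc$. Both $G_{I_1}$ and $G_{I_2}$ have probability above $1/2$, so they share a point $x'$. Adding \eqref{eq:sphere} for $I_1$ and $I_2$ gives $d_I(x',c)=d_I(s,c)$. Now let $x\in G_I$. Since $r_x=r_{x'}$,
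\[
 d_I(x,c)\equiv d_I(s,c)\pmod{m(I)+1}.
\]
The two sides differ by at most $d_I(x,s)\le m(I)$, so they are equal. This proves \eqref{eq:sphere}. As $G_I$ is nonempty, it also follows that
\begin{equation}\label{eq:mplus}
 m^+(I)=\min\big\{m(I),\lfloor\theta_{j+1}d_I(s,c)\rfloor\big\}.
\end{equation}

\textit{The distances shrink.} Let $Y_I(x):=|\{i\in I:s_i\ne c_i,\ x_i\ne s_i\}|$. In passing from $s$ to $x$, each flip counted by $Y_I$ lowers the distance to $c$ on $I$, and each other flip in $I$ raises it. By \eqref{eq:sphere}, we thus have $d_I(x,s)=2Y_I(x)$ for $x\in G_I$. Since $\E_\nu Y_I\le\alpha\,d_I(s,c)$, Markov's inequality gives
\begin{equation}\label{eq:markov}
 \nu\big(2Y_I>\theta_{j+1}d_I(s,c)\big)\le2\alpha/\theta_{j+1}=2^{-j-4}.
\end{equation}
(If $d_I(s,c)=0$, the event is empty.) Remove from $G_I$ the events in \eqref{eq:markov} for $I$ and for $[p]$. By \eqref{eq:mplus}, every remaining point satisfies $d_I(x,s)\le m^+(I)$ and $d(x,s)\le m^+([p])$. The remaining probability is at least $\frac12+2^{-j-2}-2\cdot2^{-j-4}=\frac12+2^{-j-3}$, as required.
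\end{proof}

We can now prove the first main result. Its last step is the midpoint argument behind the hiding sets of Kaibel and Weltge \cite{KW}.

\begin{theorem}\label{th:tight}
Let $p\ge2$ and $\alpha\in(0,1/2)$. Then, with LP solves counted under (L1)--(L2),
\[
 \Hc(p,\alpha)\ge2^pe^{-1000\alpha p}\qquad\text{and}\qquad
 \Tc(p,\alpha)\ge\frac{2^pe^{-1000\alpha p}-2}{2(p+1)}.
\]
\end{theorem}

\begin{proof}
We may assume that $2^pe^{-1000\alpha p}>1$, since both claims are trivial otherwise. In particular, $\alpha<1/16$. Let $S_0:=\{0,1\}^p$ and $m_0(I):=\lfloor16\alpha|I|\rfloor$. Then $m_0\in\Bc_0$, and $m_0$ vanishes on singletons. If $\nu$ is $\alpha$-centered at $s$, Markov's inequality gives $\nu(d_I(x,s)>m_0(I))\le1/16$ for every $I$. The probability in \eqref{eq:stage} is therefore at least $7/8$, so $(S_0,m_0)$ has stage $0$.

Apply Lemma \ref{lem:step} repeatedly, obtaining pairs $(S_j,m_j)$ of stage $j$, until $m_j([p])=0$. This must happen, because $m_j([p])\le\theta_jR_j=16\alpha p\,8^{-j}$. By \eqref{eq:stage}, the last set $S$ is $\alpha$-rigid. Summing the losses gives $|S|\ge2^pe^{-992\alpha p}>1$.

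Let $Q$ be the convex hull of the midpoints $(x+x')/2$ of distinct $x,x'\in S$. Every point of $Q$ is the mean of a distribution on $S$ whose atoms are all at most $1/2$. By rigidity, $Q$ misses every box $B_\alpha(s)$. For each vertex $s$, strict separation of compact convex sets yields a rational row that holds on $Q$ and fails everywhere on $B_\alpha(s)$. These rows form an $\alpha$-free system. Each row is violated by at most one point of $S$, since otherwise it would be violated by a midpoint. Lemma \ref{lem:transfer}, with $x$ uniform on $S$ and $N=|S|$, completes the proof.
\end{proof}

\begin{remark}\label{rem:run}
By \eqref{eq:iterate}, the theorem also applies to whole runs of (BF). Fix $k\ge1$, and consider an implementation that obeys (L1)--(L2). Suppose that, on every feasible instance of \eqref{eq:ip}, it admits $x_k$ or finds an integer solution within $T$ LP solves with probability at least $1/2$. Then
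\[
 T\ge\frac{2^pe^{-500\beta^kp}-2}{2(p+1)},
\]
whatever its branching rule, node selection and restoration oracle.
\end{remark}

\section{Complexity under a loose filter}\label{sec:loose}

In this section $\alpha=1/2-\eta$ with $0<\eta\le1/4$. The restoration task now only asks that every coordinate be at distance at least $\eta$ from $1/2$.

\subsection{A lower bound from chains}

Example \ref{ex:crop} uses independent bits, and biasing one bit by $\eta$ costs about $\eta^2$ in the exponent. We use monotone chains of about $\eta^{-1/2}$ bits instead. A chain can avoid the middle of $[0,1]$ by jumping over it or by staying on one side. The length is chosen so that both options cost about $\eta$.

\begin{theorem}\label{th:loose}
Let $p\ge2$, $\eta\in(0,1/4]$ and $\alpha=1/2-\eta$. Then, with LP solves counted under (L1)--(L2), the bounds \eqref{eq:transfer} hold with $N=\frac12\exp(\eta^{3/2}p/32)$.
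\end{theorem}

\begin{proof}
Let $M:=\lceil\eta^{-1/2}\rceil+1\le2\eta^{-1/2}$ and $n:=\lfloor p/M\rfloor$. If $n=0$, then $N<1$ and there is nothing to prove. Otherwise, form $n$ blocks of variables $z_{b,1},\dots,z_{b,M}$, for $b\in[n]$, and leave the other variables unconstrained. With $z_{b,0}:=1$ and $z_{b,M+1}:=0$, define the gaps
\[
 \lambda_{b,t}:=z_{b,t}-z_{b,t+1},\qquad t=0,\dots,M.
\]
Call the levels $t=1,\dots,M-1$ \textit{interior} and the levels $t=0,M$ \textit{extreme}. The system $\Sigma$ contains all rows $\lambda_{b,t}\ge0$. For every $J\subseteq[n]$ with $|J|\ge n/2$, it also contains the rows
\begin{align}
 \sum_{b\in J}\lambda_{b,t_b}&\le\lfloor\eta|J|\rfloor&&\text{for all choices of interior levels }t_b,\label{eq:int}\\
 \sum_{b\in J}\lambda_{b,t_b}&\le|J|/2&&\text{for all choices of extreme levels }t_b.\label{eq:ext}
\end{align}

Suppose that $z$ is $\alpha$-integral and has nonnegative gaps. Let $t_b$ be the number of coordinates above $1/2$ in block $b$. Then $\lambda_{b,t_b}\ge2\eta$ if $t_b$ is interior, and $\lambda_{b,t_b}\ge1/2+\eta$ if $t_b$ is extreme. At least half of the blocks are of the same kind, so $z$ violates \eqref{eq:int} or \eqref{eq:ext}. Hence $\Sigma$ is $\alpha$-free.

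Now draw a vertex by choosing, independently in each block, the level whose gap equals $1$. Give each interior level probability $\eta/2$. Each extreme level then has probability
\[
 \frac12-\frac{(M-1)\eta}4\in\Big[0,\ \frac12-\frac{\sqrt\eta}4\Big].
\]
The rows $\lambda_{b,t}\ge0$ always hold, and the left sides of \eqref{eq:int} and \eqref{eq:ext} are binomial. By Chernoff's bound, a row \eqref{eq:int} fails with probability at most $e^{-\eta|J|/6}$. By Hoeffding's bound, a row \eqref{eq:ext} fails with probability at most $e^{-\eta|J|/8}$. Both are at most $e^{-\eta n/16}$. Since $n\ge\sqrt\eta\,p/2-1$, this is at most $1/N$, and Lemma \ref{lem:transfer} applies.
\end{proof}

As in Remark \ref{rem:run}, it follows that already the first outer iteration of (BF) can require superpolynomially many LP solves when $1-\beta\ge p^{-2/3+\epsilon}$, for any fixed $\epsilon>0$. Example \ref{ex:crop} gives this only with $-1/2$ in place of $-2/3$.

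\subsection{Optimality of the exponent for block-symmetric systems}

A system in $p=nM$ variables, split into $n$ blocks of size $M$, is \textit{block-symmetric} if its set of rows is invariant under all permutations of the blocks. The cropped cube and the chain systems are of this kind. To show that no such system does much better than the chains, we prove that little information suffices to bias all bits of an arbitrary random vector. We write $\Ent$ for Shannon entropy and $\MI$ for mutual information, both with natural logarithms.

The proof combines three known ideas: averaging an odd number of binary vectors, as in \cite{AGH}, a log-optimal mixture, as in rate-distortion theory \cite{Blahut}, and Bang's sign-flipping argument \cite{Bang}.

\begin{lemma}\label{lem:bias}
Let $\xi$ be a random vector in $\{0,1\}^M$, and let $L\ge1$ be odd. There is a random variable $O$, jointly distributed with $\xi$ and taking at most $2^{ML}+1$ values, such that for every $i$ and every value $o$ of positive probability,
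\[
 \Big|\Pr(\xi_i=1\mid O=o)-\frac12\Big|\ge\frac1{144L},\qquad\text{and}\qquad
 \MI(\xi;O)\le\frac{2M(1+\ln L)}{L^{3/2}}.
\]
\end{lemma}

\begin{proof}
\textit{Construction.} Let $X=(\xi^1,\dots,\xi^L)$ consist of independent copies of $\xi=\xi^1$. Each sum $u_i:=\sum_{j}(2\xi^j_i-1)$ is an odd integer. For $a=(t_i,\sigma_i)_{i\in[M]}\in([0,2]\times\{\pm1\})^M$, define a function of $X$ by
\[
 W_a:=\exp\sum_{i=1}^M\Big(t_i-t_i^2\big(|u_i|-\tfrac12\sigma_iu_i\big)\Big).
\]
Since $t-t^2|u|/2\le1/(2|u|)$ for all $t$, we have
\begin{equation}\label{eq:Wbound}
 \ln W_a\le\sum_i\frac1{2|u_i|}.
\end{equation}
The convex hull of the functions $W_a$ is a compact set of positive vectors in dimension $2^{ML}$. Let $W$ maximize $\E\ln W$ over this hull. By Carath\'eodory's theorem, $W=\sum_aq_aW_a$ is a convex combination with at most $2^{ML}+1$ positive weights $q_a$. Comparison with the choice $t_1=\dots=t_M=0$ gives $\E\ln W\ge0$. First-order optimality gives
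\begin{equation}\label{eq:kkt}
 \E[W_a/W]\le1\qquad\text{for every }a.
\end{equation}
Equality holds when $q_a>0$, because $\sum_aq_a\E[W_a/W]=1$. Define $O$ by
\[
 \Pr(O=a\mid X):=q_aW_a/W.
\]
Then $\Pr(O=a)=q_a$, and the law of $X$ given $O=a$ has density $W_a/W$ with respect to the law of $X$. The joint law of $(X,O)$ is symmetric in the $L$ copies.

\textit{Information.} For $0<j<L$, Stirling's formula bounds the probability of $j$ successes in $L$ independent trials, with any common bias, by $\sqrt{L/(2\pi j(L-j))}$. Hence $\Pr(u_i=r)\le L^{-1/2}$ whenever $|r|\le L/2$, and
\[
 \E\frac1{|u_i|}\le\frac{2(1+\ln L)}{\sqrt L}+\frac2L\le\frac{4(1+\ln L)}{\sqrt L}.
\]
By symmetry and independence of the copies, and then by \eqref{eq:Wbound} and $\E\ln W\ge0$,
\[
 L\cdot\MI(\xi;O)\le\MI(X;O)=\E\ln\frac{W_O}W\le\frac{2M(1+\ln L)}{\sqrt L}.
\]

\textit{Bias.} Fix $a$ with $q_a>0$ and fix $i$. Write $\E_a$ for expectation given $O=a$, and set
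\[
 t:=t_i,\qquad v:=\sigma_iu_i,\qquad y:=\E_av,\qquad w:=\E_a[-v]_+ .
\]
By \eqref{eq:kkt}, the function $a'\mapsto\E_a[W_{a'}/W_a]$ attains its maximum value $1$ at $a'=a$. Its partial derivative in $t_i$ at that point is $1-t\,\E_a(2|v|-v)$. This would be positive if $t=0$. It would be negative if $t=2$, because $2|v|-v\ge1$. Thus $0<t<2$ and the derivative vanishes, which means
\begin{equation}\label{eq:stationary}
 t\,(y+4w)=1.
\end{equation}
Flipping $\sigma_i$ instead gives $\E_ae^{-t^2v}\le1$. The inequality $e^{-r}\ge1-r+[-r]_+^2/2$ and Jensen's inequality then yield
\begin{equation}\label{eq:flip}
 y\ge(tw)^2/2.
\end{equation}
Finally, $y+2w=\E_a|v|\ge1$. If $y<1/2$, then $y<2w$, so \eqref{eq:stationary} gives $tw>1/6$, and \eqref{eq:flip} gives $y>1/72$. Hence $y\ge1/72$ in every case. By symmetry of the copies, $y=\sigma_iL\,(2\Pr(\xi_i=1\mid O=a)-1)$, and the claim follows.
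\end{proof}

We now turn the lemma into a certificate, one orbit of vertices at a time.

\begin{theorem}\label{th:sym}
There is an absolute constant $C$ with the following property. Fix $\eta\in(0,1/4]$ and $M\ge1$. Every block-symmetric $(1/2-\eta)$-free system $\Sigma$ with $n\ge2$ blocks of size $M$, and $p=nM$ variables, satisfies
\[
 \ln\kappa(\Sigma)\le C\eta^{3/2}\ln(1/\eta)\,p+\mathcal O(\ln n),
\]
where the constant in the last term depends only on $M$ and $\eta$. For $M=\lceil\eta^{-1/2}\rceil+1$ and every $n$, some such system satisfies $\ln\kappa(\Sigma)\ge\eta^{3/2}p/32$.
\end{theorem}

\begin{proof}
The chain system has $\ln\kappa(\Sigma)\ge\eta n/16\ge\eta^{3/2}p/32$, which proves the last claim. For $\eta>1/432$, the upper bound follows from $\kappa(\Sigma)\le2^p$ once $C$ is large. Otherwise, let $L$ be the largest odd integer not exceeding $1/(432\eta)$, so that $L=\Theta(1/\eta)$. Constants implied by $\mathcal O(\cdot)$ below depend only on $M$ and $\eta$.

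Fix a vertex $x$, and let $\Omega$ be its orbit under block permutations. Let $\xi$ be the value of a uniformly random block of $x$. Lemma \ref{lem:bias} gives a variable $O$ with $\mathcal O(1)$ values, such that all conditional biases are at least $3\eta$ and
\begin{equation}\label{eq:info}
 \MI(\xi;O)\le C\eta^{3/2}\ln(1/\eta)\,M.
\end{equation}
Call a value $o$ \textit{frequent} if $n\Pr(O=o)\ge2^M/\eta$. For the frequent values, form disjoint groups of blocks of $x$. The group of $o$ contains exactly $\lfloor n\Pr(\xi=\zeta,O=o)\rfloor$ blocks with value $\zeta$, for each $\zeta\in\{0,1\}^M$. Only $\mathcal O(1)$ blocks are left over. Let $\Omega'\subseteq\Omega$ be the set of vertices obtained from $x$ by permuting blocks within groups. Stirling's formula for multinomial coefficients gives
\begin{equation}\label{eq:types}
 \ln\frac{|\Omega|}{|\Omega'|}=n\Ent(\xi)-n\Ent(\xi\mid O)+\mathcal O(\ln n)=n\,\MI(\xi;O)+\mathcal O(\ln n).
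\end{equation}

Consider the uniform distribution on $\Omega'$. The leftover blocks are constant. For a frequent value $o$, rounding down discards at most an $\eta$ fraction of the mass of $o$. So a block in the group of $o$ has a law within total variation distance $\eta$ of the law of $\xi$ given $O=o$. The distribution is therefore $(1/2-2\eta)$-centered at some vertex $s$.

By Helly's theorem, some set $\Gamma\subseteq\Sigma$ of at most $p+1$ rows satisfies $P(\Gamma)\cap B_{1/2-\eta}(s)=\varnothing$. By Lemma \ref{lem:condition}, at least a $2\eta$ fraction of $\Omega'$ lies outside $P(\Gamma)$. Hence some row is violated by a fraction
\[
 \phi\ge\frac{2\eta}{p+1}\cdot\frac{|\Omega'|}{|\Omega|}
\]
of $\Omega$. A uniformly permuted copy of this row belongs to $\Sigma$, and each fixed vertex of $\Omega$ violates it with probability $\phi$. Since $2^pe^{-p}<1$, some $\lceil p/\phi\rceil$ copies cut off all of $\Omega$. There are at most $(n+1)^{2^M}$ orbits, so the bound follows from \eqref{eq:info} and \eqref{eq:types}.
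\end{proof}

\section{A matching realization for tight filters}\label{sec:upper}

The upper bound in \eqref{eq:main1} is essentially that of Brakensiek and Guruswami \cite{BG}. We include a short proof because we need a bound that is uniform in $\alpha$ and that also yields certificates. It takes the form of a cell-deletion rule that removes many cells with each LP.

Let $\alpha':=\alpha(1-1/p)$ and $\rho:=\alpha'/(1-\alpha')\in(0,1)$. Start with $V:=\{0,1\}^p$, and repeat the following steps.
\begin{enumerate}
\item If $V=\varnothing$, report that there is no binary solution.
\item Choose a vertex $s$ that maximizes $Z(s):=\sum_{x\in V}\rho^{d(x,s)}$.
\item Solve the feasibility LP over $P(\Sigma)\cap B_\alpha(s)$. If it has a solution, return it.
\item Otherwise, delete from $V$ every vertex that violates a row of the returned set $\Gamma$.
\end{enumerate}

\begin{proposition}\label{prop:upper}
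Let $p\ge2$ and $\alpha\in(0,1/2)$. Under (L1)--(L2), this procedure completes the restoration task on every system within $3p^2(2-2\alpha)^p$ LP solves. Consequently, $\Hc(p,\alpha)\le5p^3(2-2\alpha)^p\le5p^3\,2^pe^{-\alpha p}$.
\end{proposition}

\begin{proof}
Only infeasible vertices are deleted, so the output is correct. Consider one iteration, and let $\nu(x):=\rho^{d(x,s)}/Z(s)$ for $x\in V$. Fix $i$ and write $Z(s)=Z_0+\rho Z_1$, where the two terms collect the vertices with $x_i=s_i$ and with $x_i\ne s_i$. Flipping $s_i$ changes the value to $\rho Z_0+Z_1$, so maximality gives $Z_1\le Z_0$. Hence $\nu(x_i\ne s_i)\le\rho/(1+\rho)=\alpha'$.

If the LP is infeasible, Lemma \ref{lem:condition} shows that the deleted vertices have $\nu$-mass at least $1/p$. Each atom is at most $1/Z(s)$, so at least $Z(s)/p$ vertices are deleted. Averaging $Z$ over all vertices gives
\[
 Z(s)\ge|V|\Big(\frac{1+\rho}2\Big)^p=\frac{|V|}{(2-2\alpha')^p}\ge\frac{|V|}{e\,(2-2\alpha)^p}.
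\]
Thus $V$ is empty after at most $\lfloor e\ln2\cdot p^2(2-2\alpha)^p\rfloor+1\le3p^2(2-2\alpha)^p$ solves. On an $\alpha$-free system every LP is infeasible, and the returned rows, at most $p+1\le3p/2$ per solve, cut off all vertices.
\end{proof}

\section{Discussion}\label{sec:discussion}

For binary feasibility problems, Theorem \ref{th:tight} and Proposition \ref{prop:upper} determine how far the number of LPs in cell deletion can be reduced. Up to polynomial factors, the best oracle obeying (L1)--(L2) uses $2^{(1-\Theta(\alpha))p}$ of them. Since the filter level decays geometrically along a run of (BF), so does the fraction of the exponent that the early exit can save in the worst case.

These results have several limitations. The hard instances have exponentially many rows, so they give no lower bound on running time in terms of input length. The constants are poor: Theorem \ref{th:tight} overtakes Example \ref{ex:crop} only for $\alpha$ below roughly $e^{-1000}$, and Theorem \ref{th:loose} only for $\eta$ below roughly $1/4096$. They identify orders of growth and do not predict practical performance. The lower bounds apply to any method for general mixed-integer programs that obeys (L1)--(L2) on \eqref{eq:ip}. The upper bounds are proved only for binary variables and zero objective.

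The main open question is whether Theorem \ref{th:sym} holds without symmetry. For general systems, we know only that $\limsup_p p^{-1}\ln\Hc(p,1/2-\eta)$ lies between $\eta^{3/2}/32$ and $2\eta$. Lemma \ref{lem:bias} applies to every distribution. However, a conditional law obtained with little information can still put mass of order $\eta$ on a single vertex, and a row could then cut off its mean by cutting off that vertex alone. It would also be interesting to find the best constant in \eqref{eq:main1}, and in particular to decide whether the base $2-2\alpha$ is optimal to first order as $\alpha\to0$.

\end{document}
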